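# On the Convergence Time of Graph Matching: Gaussian Affinities Admit Starts That Need $2^{n^{\Omega(1)}}$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many graph matching solvers repeatedly multiply the current assignment by the affinity matrix and round the product with the Hungarian method or with softassign. Once a perturbation has removed all ties, the discrete iteration is known to end in a cycle of length at most two. We ask how long this takes. For a symmetric Gaussian affinity matrix on $n$ nodes we prove that, with probability tending to one, some starting permutations need at least $2^{n^{1/26}}$ iterations. The same holds for every instance of maximum degree $d$ with affinities in $[0,1]$, after Gaussian noise of size at least $(d+1)n^{-1/25}$ is added to all entries. The starts depend on the matrix. Standard polynomial smoothed bounds for local search allow such starts, so no bound of that kind holds here at any noise level. Frank–Wolfe with exact line search follows the same chains, and so does graduated assignment under geometric cooling from a polynomially large inverse temperature. The cause is a universality property: with high probability the iteration reproduces, step for step, any prescribed symmetric threshold network with at most $n^{1/25}$ neurons.

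## 1 Introduction and Problem Formulation

Graph matching asks for a correspondence between two node sets that preserves pairwise relations. For graphs with $n$ nodes each, call $e=(i,a)\in[n]^2$ a *pair*. A symmetric affinity matrix $\mathbf M\in\mathbb R^{n^2\times n^2}$ scores every two pairs, and the problem is

$$\max_{\mathbf x\in\mathcal P_n}\ \mathbf x^T\mathbf M\mathbf x, \tag{1}$$

where $\mathcal P_n\subset\{0,1\}^{n^2}$ is the set of vectorized permutation matrices. We identify a 0/1 vector with its support.

Problem (1) is NP-hard, and widely used solvers replace it by a sequence of linear assignment problems. Tian et al. [1] showed that, in the absence of ties, this sequence ends in a fixed point or a cycle of length two. They removed ties by adding small "specks" to all entries of $\mathbf M$, and they built convergent variants on this result. Their argument rests on the finiteness of $\mathcal P_n$ and gives no useful bound on the number of iterations.

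It is natural to hope that random specks give a polynomial bound. Random perturbations do so for $k$-means [5], for $k$-opt with fixed $k$ [7], and for local Max-Cut on complete graphs [6]. These *smoothed* bounds [4] hold simultaneously for all starting points.

We show that graph matching behaves in the opposite way. Almost every Gaussian affinity matrix has solution chains of length $2^{n^{1/26}}$, with no structure planted in it and with every step an exact best response. We also identify the mechanism. Most of a permutation can be chosen so that it holds itself in place and exerts any desired field on a small remaining block. Inside the block, long alternating cycles act as binary neurons. There are so many cycles to choose from that their mutual couplings can be prescribed to exponential precision.

Throughout, logarithms are natural, $n$ is sufficiently large, and arithmetic is exact. "With high probability" means with probability $1-o(1)$, uniformly over all instances allowed by Assumption 1 below.

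## 2 Algorithm and Theories

Let $H_d(\mathbf g)$ be the permutation $\mathbf x$ that maximizes $\mathbf x^T\mathbf g$. Let $\mathrm{SoftMax}_\beta(\mathbf g)$ be the doubly stochastic $\mathbf X$ that maximizes $\mathbf X^T\mathbf g-\beta^{-1}\sum_e X_e\log X_e$. We consider three iterations.

- *Gradient Assignment (GA)* [1]: $\mathbf x_{k+1}=H_d(\mathbf M\mathbf x_k)$.
- *Frank–Wolfe with exact line search (IPFP)* [3]: $\mathbf x_{k+1}$ maximizes $\mathbf x^T\mathbf M\mathbf x$ on the segment from $\mathbf x_k$ to $H_d(\mathbf M\mathbf x_k)$.
- *Graduated assignment (GAGM)* [2]: $\mathbf X_{k+1}=\mathrm{SoftMax}_{\beta_k}(\mathbf M\mathbf X_k)$.

Let $\mathbf Z$ be a symmetric $n^2\times n^2$ matrix whose entries on and above the diagonal are independent, with law $N(0,2)$ on the diagonal and $N(0,1)$ off it. Define the *load* of a matrix $\mathbf M_0$ by

$$K=\max_{e}\ \max_{\mathbf x\in\mathcal P_n}\ \sum_f |(\mathbf M_0)_{ef}|\,x_f .$$

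**Assumption 1.** *$\mathbf M=\mathbf M_0+\sigma\mathbf Z$, where $\sigma>0$ and $\mathbf M_0$ is a deterministic symmetric matrix of load $K\le\sigma n^{1/25}$.*

This covers $\mathbf M_0=0$ for every $\sigma$. It also covers sparse instances. Suppose one graph has maximum degree $d$, all affinities lie in $[0,1]$, and off-diagonal affinities vanish unless they compare two edges. Then $K\le d+1$.

Adding a constant to all entries of $\mathbf M$ changes none of the three iterations. Almost surely $(\mathbf y-\mathbf y')^T\mathbf M\mathbf x\ne0$ for all permutations $\mathbf x$ and $\mathbf y\ne\mathbf y'$, which is the no-tie condition of [1].

**Theorem 1.** *Let Assumption 1 hold and fix $r>1$. With high probability GA has at least $n^{n/2-o(n)}$ pairwise disjoint chains $\mathbf x_0,\dots,\mathbf x_T$ of distinct permutations, each ending in a fixed point, with*

$$T\ge 2^{n^{1/26}}.$$

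*Each of these chains has two further properties.*

1. *IPFP started at $\mathbf x_0$ produces the same chain, and the objective (1) strictly increases along it.*
2. *For every schedule with $\sigma\beta_k\ge n^5r^k$, GAGM started at $\mathbf X_0=\mathbf x_0$ satisfies $\|\mathbf X_k-\mathbf x_k\|_1\le1/n$ for all $k\le T$.*

The convergent variants CGA and SCGA of [1] modify $\mathbf M$ or declare convergence only when an iterate repeats one of its two predecessors, up to a small tolerance. Started at $\mathbf x_0$ without an iteration cap, they therefore follow the same chains, with SCGA using a schedule as in part 2.

Dividing $\mathbf M$ by $\sigma$ and multiplying $\beta_k$ by $\sigma$, we assume $\sigma=1$ in all proofs. Put

$$m=\lfloor n^{1/25}\rfloor,\qquad L=m^5,\qquad \ell=mL=m^6,\qquad \eta=m^{-2m^2}. \tag{2}$$

Then $K\le2m$.

A *network* on $m$ neurons consists of a symmetric matrix $\mathbf J\in\mathbb R^{m\times m}$ and a bias vector $\mathbf h\in\mathbb R^m$. Its *field* at $\mathbf s\in\{0,1\}^m$ is $F(\mathbf s)=\mathbf J\mathbf s+\mathbf h$. Its synchronous update $\Phi(\mathbf s)$ switches on exactly the neurons with positive field. The next theorem is the core of the paper.

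**Theorem 2.** *Let Assumption 1 hold with $\sigma=1$, and fix a network with $|J_{jl}|\le1$ and $|h_j|\le8\ell$. With high probability, uniformly in the network, there are vectors $\mathbf c_1,\dots,\mathbf c_m$ and at least $n^{n/2-o(n)}$ pairwise disjoint cubes of distinct permutations*

$$\mathbf x(\mathbf s)=\mathbf x(\mathbf 0)+\sum_j s_j\mathbf c_j,\qquad \mathbf s\in\{0,1\}^m,$$

*with $\mathbf c_j^T\mathbf x(\mathbf 0)=-L$. For each cube, all $\mathbf s,\mathbf s'$, all $j$, and all permutations $\mathbf y$ outside the cube,*

$$\mathbf y^T\mathbf M\mathbf x(\mathbf s)\le\mathbf x(\mathbf s')^T\mathbf M\mathbf x(\mathbf s)-\sqrt n/2, \tag{3}$$

$$\big|\mathbf c_j^T\mathbf M\mathbf x(\mathbf s)-F_j(\mathbf s)\big|\le\frac{\eta}{2m}. \tag{4}$$

Its proof is in the appendix. By (3), the best response to $\mathbf x(\mathbf s)$ lies in the cube. There the score of $\mathbf x(\mathbf s')$ is a constant plus $\sum_j s'_j\,\mathbf c_j^T\mathbf M\mathbf x(\mathbf s)$. Hence (4) gives

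$$\min_j|F_j(\mathbf s)|\ge\mu\ \text{ with }\ \eta\le\mu\le1\quad\Longrightarrow\quad H_d(\mathbf M\mathbf x(\mathbf s))=\mathbf x(\Phi(\mathbf s)), \tag{5}$$

and this maximizer beats every other permutation by at least $\mu/2$.

We apply Theorem 2 to a slow network. Symmetric networks with exponential transients are due to Goles and Olivos [10]. We need a variant that also controls line search and finite temperatures.

**Lemma 1.** *There are a network on $m$ neurons with $|J_{jl}|\le1$ and $|h_j|\le2$, and numbers $D=(1-o(1))m$ and $2\le W\le e^{o(m)}$, with the following properties. The orbit $\mathbf s^0=\mathbf 0$, $\mathbf s^{k+1}=\Phi(\mathbf s^k)$ first reaches a fixed point at a time $T\ge2^{n^{1/26}}$. Moreover,*

- *$\min_j|F_j(\mathbf s^k)|$ is at least $1/2$ for $k<D$, and at least $1/(2W)$ for all $k$;*
- *$(\mathbf s^{k+1}-\mathbf s^k)^TF(\mathbf s^{k+1})\ge1/(2W)$ for $k<T$.*

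*Proof:* We first build counters with three invariants.

- (a) The weights are even integers and the biases are odd. All weights and fields are smaller in absolute value than an even integer $W$.
- (b) From $\mathbf 0$ the orbit first reaches $\mathbf 1$ at a time $T'$, and $\mathbf 1$ is fixed.
- (c) Each of these $T'$ steps $\mathbf s\to\mathbf s'$ satisfies $(\mathbf s'-\mathbf s)^TF(\mathbf s')\ge1$.

Begin with one neuron of weight $0$ and bias $1$, so that $W=2$ and $T'=1$. Given a counter on $N$ neurons with field $F$, put $U=2N(W+2)$ and add neurons with states $a,b,c$. Writing $|\mathbf s|$ for the number of old neurons that are on, define the new fields by

$$\begin{aligned}
\text{old neuron } i:&\quad F_i(\mathbf s)+2a-(W+2)b+Wc,\\
a:&\quad 2|\mathbf s|+Ub+1-2N,\\
b:&\quad -(W+2)|\mathbf s|+U(a+c)-1,\\
c:&\quad W|\mathbf s|+Ub+NW+1-U.
\end{aligned}$$

The weights are symmetric, and (a) holds with the new bound $2U\le8NW$.

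The new neurons stay off while the old counter runs. At times $T',\dots,T'+3$ the state $(\mathbf s,a,b,c)$ is

$$(\mathbf 1,0,0,0)\to(\mathbf 1,1,0,0)\to(\mathbf 1,1,1,0)\to(\mathbf 0,1,1,1).$$

From then on the new neurons stay on, and their effects on the old neurons cancel. The old counter runs again, so (b) holds with time $2T'+3$.

The steps of the old counter inherit (c). For the three displayed steps, the quantity in (c) equals $1$, $N(W+2)-1$ and $NW+1-\sum_iF_i(\mathbf 0)$, and each is at least $1$.

Perform this extension $q=\lceil n^{1/26}\rceil$ times. The result has $3q+1=o(m)$ neurons, $T'=2^{q+2}-3\ge2^q$, and $\log W=O(q\log q)=o(m)$. Divide its weights and biases by $2W$, so that all its fields lie in $(-1/2,1/2)$.

Finally add $D=m-3q-1$ delay neurons $v_1,\dots,v_D$. Neuron $v_i$ has field $v_{i-1}+v_{i+1}-1/2$, where $v_0=1$ and $v_{D+1}$ stands for the number of counter neurons that are on. Add $v_D-1$ to the field of every counter neuron. The weights remain symmetric.

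At time $k\le D$, exactly $v_1,\dots,v_k$ are on, and their fields are at least $1/2$. For $k<D$, all fields have absolute value at least $1/2$. From time $D$ the delay neurons stay on and the counter runs undisturbed. Thus all claims hold with $T=D+T'$. □

*Proof of Theorem 1:* Apply Theorem 2 to the network of Lemma 1. Take any of the cubes and put $\mathbf x_k=\mathbf x(\mathbf s^k)$. Since $\eta\le1/(2W)$, (5) shows that this is a GA chain. Its members $\mathbf x_0,\dots,\mathbf x_T$ are distinct, because the orbit first reaches its fixed point at time $T$.

For part 1, consider the derivative of $\mathbf x^T\mathbf M\mathbf x$ along the segment from $\mathbf x_k$ to $\mathbf x_{k+1}$. It is affine, and it is positive at $\mathbf x_k$ because $\mathbf x_{k+1}$ is the unique best response. By (4) and Lemma 1, half its value at $\mathbf x_{k+1}$ is

$$\sum_j(s_j^{k+1}-s_j^k)\,\mathbf c_j^T\mathbf M\mathbf x_{k+1}\ge\frac1{2W}-\frac\eta2>0.$$

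So the objective increases along the whole segment, and IPFP takes the full step.

For part 2 we use the entropy estimate of Kosowsky and Yuille [12], as in the shadowing argument of [1]. Put $\gamma_k=1/4$ for $k<D$ and $\gamma_k=1/(4W)$ otherwise. By (5), $\mathbf x_{k+1}$ is optimal for $\mathbf M\mathbf x_k$ with gap at least $\gamma_k$. With high probability all entries of $\mathbf M$ are at most $n$ in absolute value.

We show by induction that $\mathbf X_k=(1-\omega_k)\mathbf x_k+\omega_k\mathbf Y_k$, where $\mathbf Y_k$ is doubly stochastic and $0\le\omega_k\le\gamma_k/(8n^3)$. This holds for $k=0$. If it holds for $k$, then for any permutations $\mathbf y,\mathbf y'$,

$$|(\mathbf y-\mathbf y')^T\mathbf M(\mathbf X_k-\mathbf x_k)|\le4n^3\omega_k\le\gamma_k/2.$$

So $\mathbf x_{k+1}$ is optimal for $\mathbf M\mathbf X_k$ with gap at least $\gamma_k/2$.

Write $\mathbf X_{k+1}$ as a convex combination of permutations, with total weight $\omega_{k+1}$ on those other than $\mathbf x_{k+1}$. The entropy lies in $[0,n\log n]$, so $\omega_{k+1}\gamma_k/2\le n\log n/\beta_k$. The induction therefore continues provided

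$$\beta_k\gamma_k\gamma_{k+1}\ge16n^4\log n.$$

The left side is at least $n^5/16$. This is immediate for $k\le D-2$, and for larger $k$ it follows from $r^{D-1}\ge W^2$. Finally, $\|\mathbf X_k-\mathbf x_k\|_1\le2n\omega_k\le1/n$. □

Theorem 2 has three further consequences.

**Corollary 1.** *Let Assumption 1 hold. Fix any network with at most $n^{1/25}$ neurons and arbitrary real symmetric weights. With high probability there is an affine injection $\mathbf s\mapsto\mathbf x(\mathbf s)$ of its states into $\mathcal P_n$ such that $H_d(\mathbf M\mathbf x(\mathbf s))=\mathbf x(\Phi(\mathbf s))$ for every $\mathbf s$.*

*Proof:* Pad the network to $m$ neurons with isolated neurons that stay off. Lower the biases slightly, so that no field vanishes and $\Phi$ is unchanged. After scaling, the network solves

$$(2\Phi(\mathbf s)_j-1)(\mathbf J\mathbf s+\mathbf h)_j\ge1\qquad\text{for all }\mathbf s,j.$$

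Regard this as a linear system in the $m(m+3)/2\le m^2$ entries of $(\mathbf J,\mathbf h)$. Its coefficients lie in $\{0,\pm1\}$. By Cramer's rule, a basic feasible solution has entries of absolute value at most $(m^2)!\le1/\eta$. Multiply that solution by $\eta$ and apply Theorem 2 and (5). □

**Corollary 2.** *For each $n$ fix $\mathbf M_0,\sigma$ satisfying Assumption 1. Suppose there is a constant $C$ such that, for all large $n$, the following holds with probability at least $1/2$: some Boolean circuit of size $n^C$, which may depend arbitrarily on $\mathbf M$, maps every starting permutation to a point of its limit cycle under GA. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof:* Orponen [11] proved that every language in PSPACE is decided by a family of symmetric networks of polynomial size under synchronous updates. The input is placed on designated neurons, the others start at fixed values, and the answer is read from a designated neuron after convergence.

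For a given input length, choose $n$ polynomially large so that Corollary 1 applies to this network. Some $\mathbf M$ admits both the embedding and the circuit. The embedding of Theorem 2 and its inverse are computed by polynomial-size circuits once $\mathbf x(\mathbf 0)$ and the $\mathbf c_j$ are hard-wired. Composing the three circuits decides the language on that input length. □

**Corollary 3.** *Under Assumption 1, with high probability there is a symmetric $\mathbf M'$, chosen after $\mathbf M$, such that $\max_{e,f}|M'_{ef}-M_{ef}|\le14\sigma n^{-24/25}$ and GA on $\mathbf M'$ needs at least $2^{n^{1/26}}$ iterations from the flat start $\mathbf 1/n$.*

*Proof:* Apply Theorem 2 to the network of Lemma 1 with all biases raised by $7\ell$. Put $\mathbf v=\mathbf x(\mathbf 0)$ and

$$\mathbf M'=\mathbf M+\frac{7m}{n}(\mathbf v\mathbf 1^T+\mathbf 1\mathbf v^T).$$

For doubly stochastic $\mathbf x$, the vector $\mathbf M'\mathbf x$ equals $\mathbf M\mathbf x+7m\mathbf v$ plus a multiple of $\mathbf 1$. With high probability $\|\mathbf M\mathbf 1/n\|_\infty\le K+\log n\le3m$, so the first iterate is $\mathbf v$.

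The term $7m\mathbf v$ reduces the gap in (3) by at most $7m\ell=o(\sqrt n)$. It shifts each field by $7m\,\mathbf c_j^T\mathbf v=-7\ell$, which restores the biases of Lemma 1. So GA follows the slow orbit. □

## 3 Related Work

Graduated assignment is due to Gold and Rangarajan [2], and IPFP to Leordeanu, Hebert and Sukthankar [3]. GA also appears as the projected power method for network alignment [13] and as the alternating algorithm for bilinear assignment, which Sokol et al. [14] studied experimentally. Tian et al. [1] described its limit cycles and related it to the soft iteration at low temperature. We study the time needed to reach those cycles.

Goles and Olivos [10] constructed symmetric threshold networks with exponential transients, and Orponen [11] determined the computational power of symmetric networks. Their weights are carefully designed and span an exponential range. Lemma 1 adapts this type of construction. What is new in Theorem 2 is that such networks occur inside a random instance.

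Smoothed analysis [4] usually destroys constructions of this kind. Angel, Bubeck, Peres and Wei [6] proved that, with high probability, every improving sequence of single flips for Max-Cut on a perturbed complete graph has polynomial length. Giannakopoulos, Grosz and Melissourgos [7] gave a general sufficient condition for polynomial bounds valid for all starts and pivot rules.

The closest earlier result is by Michel and Scott [8]. They construct sparse graphs on which 3-FLIP has executions of length $2^{\Omega(\sqrt n)}$, even with random weights and a random initial cut. They use random subset sums [9] to obtain exponentially precise quantities from noise, and we owe this idea to that line of work. Subset sums have also been used to find prescribed subnetworks inside random neural networks [15]. In [8] both the graph and the improving moves are chosen adversarially, and the authors leave greedy rules and dense graphs open. We do not settle those questions for 3-FLIP. To our knowledge, however, Theorem 1 is the first lower bound of this kind for a greedy local search on a fully random dense instance. Density forces us to tune all couplings at once, and the absence of a designed graph forces us to obtain the confinement (3) from the noise too.

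## 4 Discussion

**Number of Slow Chains:** For pure noise, the exponent in the count $n^{n/2-o(n)}$ is optimal. For a permutation $\mathbf x$, the vector $\mathbf Z\mathbf x/\sqrt n$ has covariance $\mathbf I+\mathbf x\mathbf x^T/n$. Its density relative to a standard Gaussian vector $\mathbf g$ is $2^{-1/2}\exp((\mathbf g^T\mathbf x)^2/4n)$. The events $H_d(\mathbf g)=\mathbf x$ are disjoint, so the expected number of fixed points is at most

$$2^{-1/2}\,\mathbb E\max_{\mathbf x\in\mathcal P_n}e^{(\mathbf g^T\mathbf x)^2/4n}\le2^{-1/2}\int_0^\infty\min(1,\,n!\,y^{-2})\,dy=\sqrt{2\,n!}.$$

Thus with high probability GA has $n^{n/2+o(n)}$ fixed points, and those that end a slow chain are equally numerous on this scale.

**Stopping Rules:** The score $\mathbf x_{k+1}^T\mathbf M\mathbf x_k$ never decreases under GA. A rule that stops when it gains less than $\delta$ therefore stops within $O(1+n^2\max|M_{ef}|/\delta)$ iterations. By Theorem 1, a rule that waits for the iterates to repeat has no polynomial guarantee over all starts, even on random input.

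**Scope:** The results are asymptotic, and the exponents are not optimized. We prove that slow starts exist but give no efficient way to find them. For sparse instances, the noise in Assumption 1 may be small in each entry, but its total effect on the gradient exceeds that of $\mathbf M_0$. Remark 1 in the appendix shows that slow chains also survive an arbitrarily strong planted matching. The running time from the flat start on $\mathbf M$ itself remains open, as does the case where only edge attributes are random.

**Conclusion:** Gaussian perturbation removes ties and so guarantees that GA reaches a short cycle. It does not guarantee that this happens quickly. A typical Gaussian affinity matrix simulates any prescribed small symmetric threshold network, and it therefore has starts from which GA, IPFP and sufficiently cold graduated assignment need $2^{n^{\Omega(1)}}$ iterations.

## Appendix: Proof Details of Theorem 2

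We keep the parameters (2) and put

$$\varepsilon=\frac{\eta}{4m^2},\qquad\nu=n-\ell,\qquad t=\sqrt{2\log n}.$$

Let $B=[\ell]\times[\ell]$ be the *block*. Note that $\ell^2\le n^{12/25}$. A *completion* is a perfect matching of the other $\nu$ rows to the other $\nu$ columns, viewed as a vector $\mathbf p\in\{0,1\}^{n^2}$.

The proof has three steps.

1. Using only the entries of $\mathbf Z$ in $B\times B$, we choose $m$ cycles in the block with couplings close to $\mathbf J$ (Lemma 4).
2. Using only the other entries, we choose completions that are stable and exert a prescribed field on the block (Lemma 5).
3. We prescribe that field so that it excludes all pairs outside the cycles and supplies the biases $\mathbf h$.

For deterministic vectors, the definition of $\mathbf Z$ gives

$$\operatorname{Cov}(\mathbf u^T\mathbf Z\mathbf v,\ \mathbf u'^T\mathbf Z\mathbf v')=\langle\mathbf u,\mathbf u'\rangle\langle\mathbf v,\mathbf v'\rangle+\langle\mathbf u,\mathbf v'\rangle\langle\mathbf v,\mathbf u'\rangle. \tag{6}$$

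We also use that two independent uniform permutations agree in at least $w$ places with probability at most $1/w!$. This follows from a union bound over sets of $w$ places.

**Lemma 2.** *Let $|\xi|\le1/2$. The density at $(z,z')$ of two standard Gaussians with correlation $\xi$, divided by the product of their marginal densities, is at most $\exp(\xi^2+2|\xi zz'|)$.*

*Proof:* The logarithm of the ratio is

$$-\tfrac12\log(1-\xi^2)+\frac{2\xi zz'-\xi^2(z^2+z'^2)}{2(1-\xi^2)}\le\frac{\xi^2+2|\xi zz'|}{2(1-\xi^2)},$$

and $2(1-\xi^2)\ge1$. □

**Lemma 3.** *Let $(A_\omega)_{\omega\in\Omega}$ be finitely many events, each of probability at least $P_{\min}>0$, and put*

$$R(\omega,\omega')=\frac{\Pr(A_\omega\cap A_{\omega'})}{\Pr(A_\omega)\Pr(A_{\omega'})}.$$

*Suppose the mean of $R$ over independent uniform $\omega,\omega'$ is at most $1+\delta$. Then, with probability at least $1-4\delta$, the number of events that occur is at least $|\Omega|P_{\min}/2$, and in particular positive.*

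*Proof:* The variable $Y=|\Omega|^{-1}\sum_\omega\mathbb 1_{A_\omega}/\Pr(A_\omega)$ has mean $1$ and variance at most $\delta$. By Chebyshev's inequality, $Y\ge1/2$ with probability at least $1-4\delta$. The number of events that occur is at least $|\Omega|P_{\min}Y$. □

Split the rows and the columns of the block into $m$ groups of size $L$. For a permutation $\tau_j$ of $\mathbb Z_L$, define two matchings between the $j$th row group and the $j$th column group:

$$\mathbf u_j^0=\{(i,\tau_j(i))\}_{i\in\mathbb Z_L},\qquad\mathbf u_j^1=\{(i,\tau_j(i+1))\}_{i\in\mathbb Z_L}.$$

Their union is one cycle of length $2L$, and they are its only perfect matchings. Put $\mathbf c_j=\mathbf u_j^1-\mathbf u_j^0$. These vectors have disjoint supports, and $\|\mathbf c_j\|_2^2=\|\mathbf c_j\|_1=2L$.

**Lemma 4.** *With high probability some $\tau=(\tau_1,\dots,\tau_m)$ satisfies*

$$|\mathbf c_j^T\mathbf M\mathbf c_l-J_{jl}|\le\varepsilon\qquad\text{for all }j,l. \tag{7}$$

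*Proof:* Let $A_\tau$ be the event (7). By (6), the variables $\mathbf c_j^T\mathbf Z\mathbf c_l$ with $j\le l$ are independent, with variance $4L^2$ for $j<l$ and $8L^2$ for $j=l$. Also $|\mathbf c_j^T\mathbf M_0\mathbf c_l|\le4LK\le8Lm$.

After standardization, $A_\tau$ therefore asks each of $m(m+1)/2$ independent standard Gaussians to lie in an interval contained in $[-5m,5m]$, of length at least $\varepsilon/(2L)$. We may take

$$P_{\min}=\left(\frac{\varepsilon\,e^{-25m^2/2}}{2L\sqrt{2\pi}}\right)^{m(m+1)/2}=\exp\big(-(1+o(1))\,m^4\log m\big).$$

For independent uniform $\tau,\tau'$, let $w$ be the largest of the $4m$ overlaps $\langle\mathbf u_j^a(\tau),\mathbf u_j^b(\tau')\rangle$, where $a,b\in\{0,1\}$. Then $\Pr(w\ge i)\le4m/i!$. The numbers $\rho_j=\langle\mathbf c_j,\mathbf c_j'\rangle/(2L)$ satisfy $|\rho_j|\le w/L$.

By (6), the two-dimensional vectors $(\mathbf c_j^T\mathbf Z\mathbf c_l,\ \mathbf c_j'^T\mathbf Z\mathbf c_l')$ with $j\le l$ are independent, and each has correlation $\rho_j\rho_l$. If $w\le m^4$, these correlations are at most $m^{-2}$ in absolute value, and Lemma 2 gives

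$$\log R\le m^2\,\frac{w^2}{L^2}\,(1+50m^2)\le\frac{51w}{m^2}.$$

In all cases $R\le1/P_{\min}$. Splitting at $w=m$ and $w=m^4$, we obtain

$$\mathbb E R\le e^{51/m}+\sum_{i>m}\frac{4m\,e^i}{i!}+\frac{4m}{(m^4)!\,P_{\min}}=1+o(1),$$

because $\log (m^4)!=(4-o(1))m^4\log m$. Lemma 3 finishes the proof. □

**Lemma 5.** *For every completion $\mathbf p$ and every $e\in B$, let $I_{\mathbf p,e}\subset[0,2t]$ be a deterministic interval of length at least $\exp(-n/\ell^2)$. With high probability, for at least $n^{n/2-o(n)}$ completions $\mathbf p$ the vector $\mathbf g=\mathbf Z\mathbf p/\sqrt\nu$ satisfies*

- *(i) $g_e\in[t+1,t+2]$ for all $e\in\mathbf p$;*
- *(ii) $g_e\in I_{\mathbf p,e}$ for all $e\in B$;*
- *(iii) $g_e\le t$ for all other pairs $e$.*

*The estimates are uniform in the intervals.*

*Proof:* Let $A_{\mathbf p}$ be the event (i)–(iii). Let $\alpha=\Pr(N(0,1)>t)$, so that $\alpha\le1/(nt)$ and $n\alpha=o(1)$. For two completions put $w=\langle\mathbf p,\mathbf p'\rangle$, $\rho=w/\nu$ and $\mathbf g'=\mathbf Z\mathbf p'/\sqrt\nu$. By (6),

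$$\operatorname{Cov}(g_e,g'_f)=\rho\,\delta_{ef}+\frac{p'_e\,p_f}{\nu}. \tag{8}$$

*One completion.* Take $\mathbf p'=\mathbf p$ in (8). The coordinates of $\mathbf g$ outside $\mathbf p$ are independent standard Gaussians, and they are independent of the restriction $\mathbf G=\mathbf g|_{\mathbf p}$. The covariance $\boldsymbol\Sigma$ of $\mathbf G$ satisfies

$$\boldsymbol\Sigma=\mathbf I+\frac{\mathbf 1\mathbf 1^T}{\nu},\qquad\boldsymbol\Sigma^{-1}=\mathbf I-\frac{\mathbf 1\mathbf 1^T}{2\nu},\qquad\det\boldsymbol\Sigma=2.$$

On the unit cube in (i),

$$\mathbf G^T\boldsymbol\Sigma^{-1}\mathbf G\le\nu(t+2)^2-\tfrac12\nu(t+1)^2=\tfrac12\nu t^2+O(\nu t).$$

So (i) has probability at least $\exp(-\nu t^2/4-O(\nu t))$. Condition (ii) has probability at least $e^{-n}n^{-5\ell^2}$. Condition (iii) has probability at least $(1-\alpha)^{n^2}=e^{-o(n)}$. We may therefore take

$$P_{\min}=\exp\big(-\nu t^2/4-o(n\log n)\big)=n^{-n/2-o(n)}. \tag{9}$$

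There are $\nu!=n^{n-o(n)}$ completions. By Lemma 3, it suffices to prove $\mathbb E(R-1)_+=o(1)$ for independent uniform $\mathbf p,\mathbf p'$.

*Large overlap, $w>\nu/4$.* The variables $S=\mathbf p^T\mathbf Z\mathbf p/(\sqrt2\,\nu)$ and $S'=\mathbf p'^T\mathbf Z\mathbf p'/(\sqrt2\,\nu)$ are standard Gaussians with correlation $\rho^2$. On $A_{\mathbf p}\cap A_{\mathbf p'}$, condition (i) gives $S+S'\ge t\sqrt{2\nu}$. Hence

$$\Pr(A_{\mathbf p}\cap A_{\mathbf p'})\le\exp\Big(-\frac{\nu t^2}{2(1+\rho^2)}\Big).$$

Using (9) and $\rho/(1+\rho^2)\le1/2$,

$$R\le\exp\Big(\frac{\rho^2}{1+\rho^2}\,\nu\log n+o(n\log n)\Big)\le n^{w/2+o(n)}.$$

Overlap $w$ has probability at most $1/w!\le n^{-w+o(n)}$. All large overlaps together contribute at most $n^{-n/8+o(n)}$ to $\mathbb ER$.

*Small overlap, $w\le\nu/4$.* Discard the constraints on $g_e$ for $e\in\mathbf p'\setminus\mathbf p$ and on $g'_e$ for $e\in\mathbf p\setminus\mathbf p'$. They are all of type (iii). Hence $R$ is at most $(1-\alpha)^{-2\nu}=e^{o(1)}$ times the corresponding ratio for the remaining constraints.

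By (8), the vectors $(g_e,g'_e)$ with $e\notin\mathbf p\cup\mathbf p'$ are independent of each other and of $(\mathbf G,\mathbf G')$, where $\mathbf G'=\mathbf g'|_{\mathbf p'}$. Each has correlation $\rho$. The remaining ratio is thus a product of three kinds of factors.

*Factors of type (iii).* For standard Gaussians with correlation $\rho\in[0,1]$, expansion in Hermite polynomials gives $\operatorname{Cov}(f(g),f(g'))\le\rho\operatorname{Var}f(g)$. Taking $f$ to be the indicator of $(-\infty,t]$ bounds each factor by $1+\rho\alpha/(1-\alpha)$. Their product is at most $\exp(2\rho\alpha n^2)=e^{o(1)w}$.

*Factors of type (ii).* By Lemma 2, their product is at most $\exp(\ell^2(\rho^2+8\rho t^2))=e^{o(1)w}$, because $\ell^2t^2=o(n)$.

*The factor of type (i).* List the $w$ common pairs first in both $\mathbf G$ and $\mathbf G'$. By (8), their cross-covariance $\mathbf C$ equals $(w\mathbf I+\mathbf 1\mathbf 1^T)/\nu$ on the leading $w\times w$ submatrix and vanishes elsewhere. So $\mathbf C$ is positive semidefinite, with rank at most $w$ and norm at most $2\rho\le1/2$. Since $\boldsymbol\Sigma\succeq\mathbf I$, the same is true of $\boldsymbol\Xi=\boldsymbol\Sigma^{-1/2}\mathbf C\boldsymbol\Sigma^{-1/2}$.

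Put $\mathbf z=\boldsymbol\Sigma^{-1/2}\mathbf G$ and $\mathbf z'=\boldsymbol\Sigma^{-1/2}\mathbf G'$. In an eigenbasis of $\boldsymbol\Xi$, they split into independent two-dimensional Gaussian vectors whose correlations are the eigenvalues of $\boldsymbol\Xi$. By Lemma 2 and $2|zz'|\le z^2+z'^2$, the logarithm of the density ratio is at most

$$\operatorname{tr}\boldsymbol\Xi^2+\mathbf z^T\boldsymbol\Xi\mathbf z+\mathbf z'^T\boldsymbol\Xi\mathbf z'.$$

Under (i), all entries of $\boldsymbol\Sigma^{-1}\mathbf G$ lie in $[t/2,(t+3)/2]$. Since $\mathbf C$ involves only $w$ coordinates,

$$\mathbf z^T\boldsymbol\Xi\mathbf z=(\boldsymbol\Sigma^{-1}\mathbf G)^T\mathbf C(\boldsymbol\Sigma^{-1}\mathbf G)\le\tfrac12\rho w(t+3)^2,$$

and likewise for $\mathbf z'$. The logarithm of this factor is therefore at most $4\rho^2w+\rho w(t+3)^2\le3\rho w\log n$.

Multiplying the factors, we obtain a sequence $\delta_n\to0$ such that

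$$R\le\exp\Big(\frac{3w^2\log n}{\nu}+\delta_n(w+1)\Big)\qquad\text{for }w\le\nu/4. \tag{10}$$

For each fixed $w$ the right side tends to $1$. The function $x/\log x$ increases for $x\ge3$, so for $3\le w\le\nu/4$,

$$\frac{3w\log n}{\nu}\le\frac34\cdot\frac{\log n}{\log(\nu/4)}\,\log w\le0.8\log w.$$

The contribution of such an overlap $w$ to $\mathbb E(R-1)_+$ is therefore at most $w^{0.8w}e^{w+1}/w!$. This bound is summable and does not depend on $n$. By dominated convergence the small overlaps contribute $o(1)$, which proves the lemma. □

*Proof of Theorem 2:* With high probability all entries of $\mathbf Z$ are at most $\log n$ in absolute value. Put $\Lambda=2\ell\log n$ and note that

$$\ell\Lambda\le2n^{12/25}\log n=o(\sqrt n). \tag{11}$$

*Choice of the cycles.* Expose the entries of $\mathbf Z$ in $B\times B$. With high probability they obey the bound $\log n$ and, by Lemma 4, some $\tau$ satisfies (7). Condition on such entries and fix the first such $\tau$ in a predetermined order.

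Put $\mathbf u=\sum_j\mathbf u_j^0$. Call the $2\ell$ pairs on the cycles *allowed* and the other pairs of $B$ *forbidden*. Choose one pair $e_j\in\mathbf u_j^1$ for each $j$, and define a target field on $B$ by

$$\varphi_e=\begin{cases}h_j-\mathbf c_j^T\mathbf M\mathbf u,&e=e_j,\\ 0,&e\text{ is any other allowed pair},\\ -\sqrt\nu,&e\text{ is forbidden}.\end{cases}$$

It is determined by the exposed entries, and $|\varphi_{e_j}|\le8\ell+2L(\ell\log n+K)\le3L\Lambda$.

*Choice of the completions.* Consider the requirement

$$\big|(\mathbf M\mathbf p)_e-\sqrt\nu\,t-\varphi_e\big|\le\frac{\varepsilon}{2L}\qquad\text{for all }e\in B. \tag{12}$$

We have $\mathbf M\mathbf p=\sqrt\nu\,\mathbf g+\mathbf M_0\mathbf p$ and $\|\mathbf M_0\mathbf p\|_\infty\le K$. So (12) asks each $g_e$ to lie in an interval $I_{\mathbf p,e}\subset[t-2,t+2]$ of length $\varepsilon/(L\sqrt\nu)\ge\exp(-n/\ell^2)$.

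The vectors $\mathbf Z\mathbf p$ involve no entry in $B\times B$, so Lemma 5 applies conditionally on the exposed entries. It yields $n^{n/2-o(n)}$ completions that satisfy (i), (iii) and (12). For each of them put

$$\mathbf x(\mathbf s)=\mathbf p+\mathbf u+\sum_js_j\mathbf c_j.$$

These are distinct permutations, different completions give disjoint cubes, and $\mathbf c_j^T\mathbf x(\mathbf 0)=-L$. From now on we also intersect with the event that all entries of $\mathbf Z$ obey the bound $\log n$.

*Proof of (4).* Since $\mathbf c_j^T\mathbf 1=0$ and $\|\mathbf c_j\|_1=2L$, (12) gives $|\mathbf c_j^T\mathbf M\mathbf p-\varphi_{e_j}|\le\varepsilon$. Hence $|\mathbf c_j^T\mathbf M(\mathbf p+\mathbf u)-h_j|\le\varepsilon$. Adding (7),

$$|\mathbf c_j^T\mathbf M\mathbf x(\mathbf s)-F_j(\mathbf s)|\le(m+1)\varepsilon\le\frac{\eta}{2m}.$$

*Proof of (3).* Put $\boldsymbol\psi=\mathbf M\mathbf x(\mathbf s)-\sqrt\nu\,t\,\mathbf 1$. Subtracting a multiple of $\mathbf 1$ does not change score differences between permutations. The block part of $\mathbf x(\mathbf s)$ has $\ell$ pairs, and $\ell\log n+K+1\le\Lambda$. So (i), (iii) and (12) give, respectively,

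$$\psi_e\ge\sqrt\nu-\Lambda\ \ (e\in\mathbf p),\qquad\psi_e\le\Lambda\ \ (e\notin\mathbf p\cup B),\qquad|\psi_e-\varphi_e|\le\Lambda\ \ (e\in B).$$

In particular, the sum of $|\psi_e|$ over all allowed pairs is at most $3mL\Lambda+2\ell\Lambda=5\ell\Lambda$.

Let a permutation $\mathbf y$ omit $i$ pairs of $\mathbf p$ and use $i'$ forbidden pairs. Every pair of $\mathbf y$ outside $\mathbf p\cup B$ uses the row or the column of an omitted pair, so there are at most $2i$ such pairs. For every $\mathbf s'$ we obtain

$$(\mathbf y-\mathbf x(\mathbf s'))^T\boldsymbol\psi\le-i(\sqrt\nu-\Lambda)+2i\Lambda-i'(\sqrt\nu-\Lambda)+5\ell\Lambda.$$

If $i=i'=0$, then $\mathbf y$ consists of $\mathbf p$ and one perfect matching of each cycle, so it lies in the cube. Otherwise $i+i'\ge1$, and by (11) the right side is at most $-\sqrt n/2$. □

**Remark 1.** (A planted matching) Fix a permutation $\mathbf x^*$ and any $\lambda>0$. The statements of Theorem 1 about GA and IPFP also hold for $\mathbf M+\lambda\mathbf x^*\mathbf x^{*T}$. To see this, relabel the columns so that $B$ avoids $\mathbf x^*$. At least a third of all completions avoid $\mathbf x^*$, by the count of derangements. Restricting to them multiplies $\mathbb E(R-1)_+$ by at most $9$, so Lemma 5 still holds. All resulting cubes are orthogonal to $\mathbf x^*$, and on them the added term changes neither the gradient nor the objective.
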